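# Recovering small additive noise from an unknown boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $N$ copies of $X+bZ$ in $\mathbb R^d$, $d\ge2$. The small scale $b$ is known and both laws are unknown. The latent variable has a Lipschitz density, bounded below, on a star-shaped set with $C^\beta$ boundary, where $\beta\ge2$ is an integer. The noise density is centered, with bounded $L^2$ norm and exponential moment. For $N\asymp b^{-p}$ we determine the critical $p$ for consistent recovery of the noise law, and the exponent of the minimax $W_1$ risk for every $p$. The Fourier phase of the noise needs strictly more observations than its modulus. For $d=\beta=2$ the critical value is $4/3$ for symmetric noise and $11/8$ in general. The risk then decays polynomially exactly when $p>3/2$, has the same exponent as for a known ball when $2\le p\le6$, and equals $b^{1+o(1)}$ for larger $p$. Outside this last regime, the lower bounds hold already for uniform laws on smooth convex bodies.

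## Contents

1. Introduction
2. Thresholds and rates at an unknown boundary
3. Noise moments from close pairs and collinear triples
4. Lower bounds at the two thresholds
5. Wasserstein rates

## 1 Introduction

Small noise blurs the edge of a latent density, and the blurred edge records the noise law. Schubr [1] quantified this for known latent laws. For the uniform law on a smooth positively curved body, the effective sample size is $Nb$, and the minimax $W_1$ rate on his class of bounded noise densities is $(Nb)^{-1/(2d+1)}$. That inversion uses the position of the boundary to an accuracy finer than the noise. We ask what can be done from the noisy sample alone, with the support and the latent density both unknown, and answer the question at the level of powers of $b$.

Earlier work on noisy boundaries mainly estimates the boundary. Hall and Simar [2] reduce its bias under small noise, while [3] and [4] treat Gaussian errors of unknown variance and symmetric errors. Gassiat, Le Corff and Lehéricy [5] identify both laws when the noise has two independent blocks of coordinates, and [6] gives logarithmic rates in that model. Our noise may have dependent coordinates and need not be symmetric. Section 2 states the results, Sections 3 and 4 locate the thresholds, and Section 5 determines the rates.

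## 2 Thresholds and rates at an unknown boundary

As the sample grows, the Fourier modulus of the noise becomes recoverable first and its phase second. Polynomial rates begin later, when the boundary can be located to within the noise scale.

### 2.1 Model and results

Fix integers $d,\beta\ge2$ and a constant $L$, sufficiently large in terms of $d,\beta$. Give $y\ne0$ the coordinates $\omega=y/|y|$ and $t=|y|^d/d$, so that Lebesgue measure is $d\omega\,dt$. Let $\mathcal K$ consist of the sets
$$K=\{t\le\Gamma(\omega)\},\qquad \Gamma\ge1/L,\quad\|\Gamma\|_{C^\beta(\mathbb S^{d-1})}\le L.$$
The latent variable $X$ has density $g\mathbf 1_K$, where $K\in\mathcal K$ and $g:\mathbb R^d\to[1/L,L]$ is $L$-Lipschitz. The independent noise $Z$ has a density in
$$\mathcal F=\Big\{f:\ \int zf=0,\ \int f^2\le L,\ \int e^{|z|}f\le L\Big\}.$$
For fixed $p>0$ we observe $N=\lceil b^{-p}\rceil$ independent copies of $Y=X+bZ$, and let $b\downarrow0$. Put
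$$\mathcal R_b(p)=\inf_{\widehat P}\ \sup_{K,g,f}\ \mathbb E\,W_1(\widehat P,f).$$
Define
$$p(\kappa)=\frac{\kappa(\beta+d-1)}{\kappa\beta+d-1},\qquad p_\infty=1+\frac{d-1}\beta,\qquad \kappa_*=\begin{cases}11/2,&d=2,\\ d+4,&d\ge3.\end{cases}$$
Then $1<p(d+2)<p(\kappa_*)<p_\infty$.

**Theorem 2.1.** *If $p>p(\kappa_*)$, then $\mathcal R_b(p)\to0$. If $p<p(\kappa_*)$, then $\liminf\mathcal R_b(p)>0$. When $\mathcal F$ is restricted to even densities, both statements hold with $p(d+2)$ in place of $p(\kappa_*)$.*

**Theorem 2.2.** *For every $p>0$, $\mathcal R_b(p)=b^{a(p)+o(1)}$, where*
$$a(p)=\min\Big\{\frac{\beta(p-p_\infty)_+}{2\beta+d-1},\ \frac{(p-1)_+}{2d+1},\ 1\Big\}.$$

Theorem 2.1, and Theorem 2.2 for $p\le2d+2$, remain true when $X$ is known to be uniform on some $C^\infty$ positively curved convex member of $\mathcal K$. We make no claim about consistency exactly at a threshold, and we do not determine the factor $b^{o(1)}$.

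The three terms of $a(p)$ come from the unknown boundary, the inverse problem of [1], and the unknown latent density. For $d=\beta=2$ the conclusions are as follows.

| Range of $p$ | Minimax risk |
|---|---|
| $p<4/3$ | bounded below, even for symmetric noise |
| $4/3<p<11/8$ | bounded below, but tends to zero for symmetric noise |
| $11/8<p\le3/2$ | tends to zero more slowly than any power of $b$ |
| $3/2\le p\le2$ | $b^{(2p-3)/5+o(1)}$ |
| $2\le p\le6$ | $b^{(p-1)/5+o(1)}$ |
| $p\ge6$ | $b^{1+o(1)}$ |

At $p_\infty$ the noiseless support estimation rate $N^{-\beta/(\beta+d-1)}$ of [7] equals $b$. Recovery below this point uses close pairs, as in variance estimation for random-design regression [8, 9, 10]. The last two papers also remove the local slope from a pair. Recovering phase from triples, or from pairs with nonuniform shifts, has precedents in multireference alignment [11, 12]. Reading a blur kernel from edges by Radon inversion appears in imaging [13]. The cluster argument in Section 5.2 adapts the idea of information percolation [14, 15].

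### 2.2 Conventions and pilot estimates

We write $U\lesssim V$ or $U=\widetilde O(V)$ when $|U|\le C\log^C(1/b)\,V$. Constants may depend on $d,\beta,L,p$ and on fixed auxiliary parameters. A quantity is *negligible* if it is $O(b^j)$ for every $j$. Put $R=\log^2(1/b)$, and let $A$ denote a sufficiently large power of $\log(1/b)$. Fix a smooth cutoff $0\le\zeta\le1$ equal to one on $[-1,1]$ and supported in $[-2,2]$, and put $\chi(z)=\zeta(|z|/R)$. We use $f_b=b^{-d}f(\cdot/b)$, $\widehat f(\xi)=\int e^{-i\xi\cdot z}f$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $H^2$ for squared Hellinger distance.

For upper bounds we condition on $|Z|\le R$. For lower bounds we may multiply the noise density by $\chi$ and renormalize. These changes have negligible effect on the sample law, the loss and each fixed moment.

For small $z$, write $K+z=\{t\le T(\omega,z)\}$. The implicit function theorem gives
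$$T(\omega,z)=\Gamma(\omega)+\nu(\omega)\cdot z+O(|z|^2),\qquad \nu=r^{d-1}\omega-r^{d-2}\nabla r,\quad r=(d\Gamma)^{1/d}.\tag{1}$$
Here $\nu$ is an outward normal with length bounded above and below. The observation density is
$$q(y)=\mathbb E\big[g(y-bZ)\mathbf 1\{t\le T(\omega,bZ)\}\big].\tag{2}$$
Let $G(\omega)$ be the value of $g$ at the boundary point in direction $\omega$, and put
$$\delta=\max\{b,N^{-\beta/(\beta+d-1)}\},\qquad h=\delta^{1/\beta},\qquad\Delta=(b/N)^{\beta/(2\beta+d-1)}.$$

**Lemma 2.3.** *Half of the sample yields $K_0\in\mathcal K$, with boundary function $\Gamma_0$, and $G_0:\mathbb S^{d-1}\to[1/L,L]$ such that, outside an event of negligible probability,*
$$\|\nabla^j(\Gamma-\Gamma_0)\|_\infty\lesssim\delta h^{-j}\quad(j\le2),\qquad\|G-G_0\|_\infty\lesssim N^{-1/(d+2)}+\delta.$$
*If $p>p_\infty$, one can also obtain $\|\Gamma-\Gamma_0\|_\infty\lesssim b\mu$, where $\mu=\Delta/b+N^{-1/(d+2)}+b$.*

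*Proof.* Cover the sphere by $O(s^{1-d})$ caps of small radius $s$. If $\|v\|_{C^\beta}\le2L$ and $|v|\le B$ somewhere in each cap, then
$$\|\nabla^jv\|_\infty\le C(B+s^\beta)s^{-j},\qquad j\le2.\tag{3}$$
Indeed $\|v\|_\infty\le B+2s\|\nabla v\|_\infty$, and interpolation gives $s^j\|\nabla^jv\|_\infty\le\frac14\|v\|_\infty+Cs^\beta$ for $j=1,2$.

We use three independent subsamples. From the first, choose any $K_0\in\mathcal K$ such that, in every cap of radius $h$, the maximum of $t_i-\Gamma_0(\omega_i)$ lies in $[-A\delta,A\delta]$. The true set qualifies except with negligible probability, since $t_i\le\Gamma(\omega_i)+CRb$ and $Nh^{d-1}\delta\ge1$. By continuity, two qualifying functions differ by at most $2A\delta$ somewhere in each cap. Apply (3).

For a fine net of directions, count the second subsample in a ball of radius $s=N^{-1/(d+2)}+A\delta$ placed at depth $Cs$ in $K_0$. There $q=G(\omega)+O(s)$. By Bernstein's inequality the normalized count has error $\widetilde O((Ns^d)^{-1/2})=\widetilde O(s)$. This gives $G_0$.

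If $p>p_\infty$, then $\delta=b$. For a cap $Q$ of radius $\Delta^{1/\beta}$, average
$$|Q|^{-1}G_0(\omega)^{-1}\mathbf 1\{\omega\in Q,\ t\ge\Gamma_0(\omega)-Ab\}$$
over the third subsample. By (1), (2) and centering of the noise, its mean is the cap average of $\Gamma-\Gamma_0+Ab$, up to $\widetilde O(b\mu)$. Its fluctuation is $\widetilde O((b/(N|Q|))^{1/2})=\widetilde O(\Delta)$. Replace $K_0$ by a member of $\mathcal K$ that fits all these cap averages to this accuracy, and apply (3). $\square$

In Sections 3 and 4 we have $p<p_\infty$, and we put
$$\varepsilon=b/\delta,\qquad n=N\delta=h^{1-d}.$$
Thus $Nb=n\varepsilon$, and $\varepsilon$ tends to zero polynomially in $b$. The quantity $n\varepsilon^\kappa$ tends polynomially to infinity if $p>p(\kappa)$, and to zero if $p<p(\kappa)$.

## 3 Noise moments from close pairs and collinear triples

We prove the upper bounds in Theorem 2.1. The pilot error is much larger than the noise, but it nearly cancels between neighboring observations.

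### 3.1 Differentiated probes

Let $\kappa\in\{d+2,\kappa_*\}$ and $p>p(\kappa)$. By discarding observations we may assume $p<p_\infty$. Put $\alpha=n^{-1/\kappa}$. Then $\alpha\le b^c\varepsilon$ for some $c>0$, and each of $b,\delta,h,N^{-1/(d+2)}$ is at most $\alpha$. Condition on pilots satisfying Lemma 2.3, and let $\nu_0$ be the normal field (1) of $K_0$.

The laws with $\mathbb Ee^{|Z|}\le L$ form a $W_1$-compact set on which the moments are continuous and separate points. Hence it suffices to estimate each polynomial $m_j(\nu)=\mathbb E(\nu\cdot Z)^j$ consistently, uniformly over the model.

The map $\nu_0/|\nu_0|$ is Lipschitz and onto the sphere. Choose a closed hemisphere $H$ whose image has at least half the area. Every homogeneous polynomial $P$ of degree $j$ then satisfies
$$\int_HP(\nu_0)^2\ge c_j\|P\|^2,$$
by the area formula and compactness of the unit sphere of such polynomials. Thus $P$ is a uniformly bounded linear function of the integrals $\int wP(\nu_0)$, where $w$ runs over the degree-$j$ monomials in $\nu_0$, restricted to $H$. We estimate these integrals for an arbitrary known bounded $w$ supported in $H$.

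Let $x\in\mathbb R^{d-1}$ be smooth equal-area coordinates near $H$. Put $u=(t-\Gamma_0(x))/b$ and $v=(\Gamma-\Gamma_0)/b$. By (1) and Lemma 2.3,
$$U_x:=\frac{T(x,bZ)-\Gamma_0(x)}b=v(x)+\nu_0(x)\cdot Z+\widetilde O(\alpha),\qquad\|\nabla^jv\|_\infty\lesssim\frac1{\varepsilon h^j}\quad(j\le2).\tag{4}$$
An observation has density $bq$ in the coordinates $(x,u)$. Differentiate (2) in $u$. The indicator contributes the law of $U_x$ with weight $G(x)+\widetilde O(b)$, and $g$ contributes a density of size $O(b)$. Therefore, on $|u|\lesssim1/\varepsilon$, the measure $-\partial_uq/G_0$ is within $\widetilde O(\alpha)$ of the law of $U_x$ in total variation.

Let $F(x_1,\dots,x_k,u_1,\dots,u_k)$ be smooth in $u$ and supported in $|u_i|\lesssim1/\varepsilon$. Let $S(F)$ be the average of
$$\frac{\partial_{u_1}\cdots\partial_{u_k}F}{\prod_ibG_0(x_i)}$$
over ordered tuples of distinct observations from the unused half of the sample. Integration by parts gives, with independent variables $U_{x_i}$,
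$$\mathbb ES(F)=\int\mathbb EF(x,U_{x_1},\dots,U_{x_k})\,dx+\widetilde O\Big(\alpha\int\sup_u|F|\,dx\Big).\tag{5}$$
In Hoeffding's variance formula, integrate by parts in the variables outside each conditioning set $I$. This gives
$$\operatorname{Var}S(F)\lesssim\sum_{I\ne\varnothing}(Nb)^{-|I|}\iint\Big(\int\sup_{u_{I^c}}|\partial_{u_I}F|\,dx_{I^c}\Big)^2dx_I\,du_I.\tag{6}$$

### 3.2 Pairs and the Fourier modulus

Fix $j$ and a small $\eta>0$, and put $\ell=b^\eta\varepsilon h$. Let $k$ be a bounded compactly supported kernel on $\mathbb R^{d-1}$ with integral one and vanishing moments of orders $1,\dots,j$. Take
$$F_j=w(x_1)\,\ell^{1-d}k\Big(\frac{x_2-x_1}\ell\Big)(u_1-u_2)^j\,\zeta\Big(\frac{u_1-u_2}A\Big)\zeta\Big(\frac{\varepsilon u_1}A\Big).$$
By (4), on the support of the kernel,
$$U_{x_1}-U_{x_2}=\nu_0(x_1)\cdot(Z-Z')-\nabla v(x_1)\cdot(x_2-x_1)+\widetilde O(\alpha+b^{2\eta}\varepsilon).$$
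The slope term is $\widetilde O(b^\eta)$, so both cutoffs equal one in (5). The vanishing moments of $k$ remove the slope term exactly. With $P_j(\nu)=\mathbb E(\nu\cdot(Z-Z'))^j$, we obtain
$$\begin{aligned}\mathbb ES(F_j)&=\int wP_j(\nu_0)+\widetilde O(\alpha+b^{2\eta}\varepsilon),\\ \operatorname{Var}S(F_j)&\lesssim\frac1{Nb\,\varepsilon}+\frac1{(Nb)^2\ell^{d-1}\varepsilon}\lesssim\frac{b^{-\eta(d-1)}}{n\varepsilon^{d+2}}.\end{aligned}\tag{7}$$
For $p>p(d+2)$ and small $\eta$, every $P_j$ is therefore estimated consistently. For even $j\ge2$, $P_j-2m_j$ is a polynomial in $m_1,\dots,m_{j-1}$. Symmetric noise has zero odd moments, so induction proves the symmetric upper bound.

### 3.3 The Fourier phase

Suppose $d\ge3$ and $\kappa=d+4$. For small $\eta$, (7) now estimates each $P_j$ with error $o_P(b^c\varepsilon)$ for some $c>0$. Use the kernel $u_1F_{j-1}$, with $j\ge2$. The same calculation gives the mean
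$$\int w\big[vP_{j-1}(\nu_0)+Q_j(\nu_0)\big]+\widetilde O(\alpha/\varepsilon+b^{2\eta}),\qquad Q_j(\nu)=\mathbb E\big[(\nu\cdot Z)(\nu\cdot(Z-Z'))^{j-1}\big].$$
Its variance bound is $\varepsilon^{-2}$ times that in (7), and tends to zero.

For bounded $w'$ supported in $H$, the one-point kernel $w'(x)u\zeta(\varepsilon u/A)$ estimates $\int w'v$ with bias $\widetilde O(\alpha/\varepsilon)$ and variance $\widetilde O(1/(n\varepsilon^2))$. Expand $P_{j-1}$ in monomials. Since $v\lesssim1/\varepsilon$ and the coefficients are known to $o_P(b^c\varepsilon)$, this estimates $\int wvP_{j-1}(\nu_0)$ with error $o_P(1)$. Subtraction recovers $Q_j$. Finally $Q_j-m_j$ is a polynomial in lower moments, so induction recovers every $m_j$.

For $d=2$ and $\kappa=11/2$ we use triples. Put $\ell=b^\eta\varepsilon^{1/2}h$. Require $x_2-x_1$ and $x_1-x_3$ to lie in $[\ell,2\ell]$, and write $x_1=\lambda x_2+(1-\lambda)x_3$, so that $\lambda\in[1/3,2/3]$. On this set take
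$$F=w(x_1)\ell^{-2}s^j\zeta(s/A)\,\zeta\big(\sqrt\varepsilon(u_2-u_3)/A\big)\,\zeta(\varepsilon u_1/A),\qquad s=u_1-\lambda u_2-(1-\lambda)u_3.$$
The contrast $s$ annihilates the affine part of $v$, and the remainder is $\widetilde O(b^{2\eta})$. Again the cutoffs equal one in (5). Thus $\mathbb ES(F)=\int wQ'_j(\nu_0)+o(1)$, where
$$Q'_j(\nu)=\mathbb E\big(\nu\cdot(Z-\lambda Z'-(1-\lambda)Z'')\big)^j$$
and $\lambda$ has a fixed known law. For $j\ge2$ the coefficient of $m_j$ here is $1+(-1)^j\mathbb E[\lambda^j+(1-\lambda)^j]\ge4/9$, and the other terms involve lower moments. By (6),
$$\operatorname{Var}S(F)\lesssim\frac1{Nb\,\varepsilon}+\frac1{(Nb)^2\ell\varepsilon^{3/2}}+\frac1{(Nb)^3\ell^2\varepsilon^{3/2}}\lesssim\frac{b^{-2\eta}}{n\varepsilon^{11/2}}.$$
This tends to zero for small $\eta$, which completes the upper bounds.

## 4 Lower bounds at the two thresholds

We hide a fixed change of the noise law behind a random convex boundary. After a reduction to one boundary cell, the likelihood discrepancy is controlled by the return probability of a random walk with Cauchy steps.

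Here and in Section 5.2 the latent law is uniform on a body near the unit ball. A Poisson process of intensity $CN\,\mathbf 1_K*f_b$ has at least $N$ points with probability tending to one, and a random choice of $N$ of them is the original sample. Suppose two noise laws give Poisson experiments whose mixtures over $K$ have total variation distance $o(1)$. Then the risk is eventually at least a quarter of their $W_1$ distance.

### 4.1 Noise laws and random bodies

Let $\kappa\in\{d+2,\kappa_*\}$ and $p<p(\kappa)$. Fix a small $\eta\in(0,1/4)$ and an integer $k\ge(d+4)/\eta$, and put $\Lambda=\varepsilon^{-\eta}$.

Choose a nonzero smooth $u$ supported in the unit ball $B$, with $|u|\le1$ and vanishing moments through order $k$. Take $u$ even when $\kappa=d+2$, and odd when $\kappa=\kappa_*$. For $s\in[0,1]$, let $f_s$ be the standard Gaussian convolved with the compound Poisson law of Lévy density $\mathbf 1_B+su$. Then
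$$\widehat f_s=\widehat f_0\,e^{s\widehat u}.\tag{8}$$
These densities lie in $\mathcal F$, are bounded in the Schwartz space, and share their moments through order $k$. The distance $W_1(f_0,f_1)$ is positive and independent of $b$. For even $u$ they are even. For odd $u$ they have a common Fourier modulus.

Take a maximal $h/2$-separated set of directions. Around its $i$th point let $x^{(i)}$ be equal-area coordinates divided by $h$. Choose a smooth $0\le\psi\le1$ equal to one on $|x|\le3$ and supported in $|x|<4$. Put
$$\Phi(x)=\psi(x)\,(1,x_1,\dots,x_{d-1},x_1^2,\dots,x_{d-1}^2),\qquad\Gamma=\frac1d+\delta\sum_i\theta_i\cdot\Phi(x^{(i)}).$$
The vectors $\theta_i$ are independent with density $\sum_{l=0}^kw_l\pi_l$. The weights satisfy $w_l\propto\Lambda^{-l}$, and the *layer* $\pi_l$ is a fixed smooth density supported within $c/100$ of $(lc,0,\dots,0)$. For small fixed $c$, all these bodies are smooth positively curved members of $\mathcal K$ with $|\Gamma-1/d|\le\delta/2$. Passing from any point of one layer to any point of the next increases $\theta\cdot\Phi$ by at least $c\psi/2$.

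### 4.2 Reduction to one cell

Choose a partition of unity $\chi_i$ on the sphere, supported in $|x^{(i)}|<1$ and uniformly Lipschitz in these coordinates. Color the indices with boundedly many colors, so that the patches $|x^{(i)}|\le5$ of each color are disjoint. For a function $s(\omega)\in[0,1]$, consider the intensity
$$y\longmapsto CN\,\big(\mathbf 1_K*(f_{s(\omega)})_b\big)(y),\qquad \omega=y/|y|.$$
Pass from $s=0$ to $s=1$ by adding the $\chi_i$ one color at a time. It suffices to compare two consecutive functions $s^0,s^1$.

Reveal the coefficients of all other colors, and rescale the shell $|t-1/d|\le\delta$ to $t\in[-1,1]$. For each index of the current color, observe two processes in the shell: the data over $|x|\le3$, and an independent noiseless process of intensity $C'N\mathbf 1_K$ over $2\le|x|\le4$.

The remaining data can be simulated from these by the same kernel under both hypotheses. Outside the shell their intensity is known. Over the complement of the patches $|x|\le3$ we have $s^0=s^1$, and the data arise by thinning and displacing a noiseless process. This is possible for large $C'$ because $\int\sup_sf_s<\infty$. Since $Rb=o(h)$, no latent shell point over $|x|<2$ is needed.

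The $O(n)$ cells of this enlarged experiment are independent. We shall prove, uniformly in the revealed coefficients, that each satisfies
$$H^2\le C\Lambda^{C_d}\varepsilon^\kappa,\tag{9}$$
where $C_d$ depends only on $d$. For small $\eta$ the sum over cells then tends to zero, which proves the lower bounds.

Fix a cell and drop its index, writing $\chi_*$ for its partition function. Let $\mathcal X$ be the disjoint union of $\{|x|\le3\}$ and $\{2\le|x|\le4\}$. Since $Nh^{d-1}\delta=1$, the intensities relative to a fixed finite measure on $\mathcal X\times[-1,1]$ are
$$q^\iota_\theta(x,t)=\mathbb P\big(t\le\gamma_\theta(x)+\varepsilon V\big),\qquad\gamma_\theta=\gamma_*+\theta\cdot\Phi,\quad\iota=0,1.$$
Here $\gamma_*$ is known. On the first component $V=(T(x,bZ)-\Gamma(x))/b$ with $Z\sim f_{s^\iota(x)}$. On the second, $V=0$.

With respect to the reference Poisson process, the likelihood is
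$$L^\iota_\theta=e^{\int(1-q^\iota_\theta)}\prod_jq^\iota_\theta(x_j,t_j).$$
Let $L_l^\iota$ be its average over $\pi_l$. If $L^0_l$ or $L^1_l$ is nonzero, the gap between layers makes $q^0_\theta=1$ at every observed point for all $\theta$ in layer $l+1$. Hence $L^0_{l+1}\ge1$ there. Changing the top layer costs at most $2w_k$ in $H^2$. The chi-square bound for the other layers gives
$$H^2\le4w_k+2k\sum_{l<k}\frac{w_l^2}{w_{l+1}}\mathbb E(L_l^1-L_l^0)^2\le C\Lambda^{-k}+C\Lambda\max_l\mathbb E(L_l^1-L_l^0)^2.\tag{10}$$

### 4.3 A Fourier bound for the likelihood

Poisson likelihoods satisfy $\mathbb EL_qL_{q'}=\exp\int(1-q)(1-q')$. Expanding the exponential yields
$$\mathbb E(L_l^1-L_l^0)^2=\sum_{m\ge1}\frac1{m!}\Big\|\int\big[(1-q_\theta^1)^{\otimes m}-(1-q_\theta^0)^{\otimes m}\big]\pi_l(\theta)\,d\theta\Big\|_2^2.$$
Insert a factor $e^{-t_j}$ in each variable, at total cost $C^m$, and extend the integrals to $t_j\in\mathbb R$. The Fourier transform of $e^{-t}(1-q^\iota_\theta)$ is
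$$\frac{e^{-(1+i\tau)\gamma_\theta(x)}}{1+i\tau}\,A^\iota(x,\tau,\theta),\qquad A^\iota=\mathbb Ee^{-(1+i\tau)\varepsilon V}.$$
Let $\mathbf E$ average over independent uniform $x_j\in\mathcal X$ and standard Cauchy variables $\tau_j$. Plancherel's theorem gives
$$\mathbb E(L_l^1-L_l^0)^2\le\sum_{m\ge1}\frac{C^m}{m!}\mathbf E|I_m|^2,\tag{11}$$
where, with $A_j^\iota=A^\iota(x_j,\tau_j,\theta)$ and $\Xi=\sum_j\tau_j\Phi(x_j)$,
$$I_m=\int e^{-i\theta\cdot\Xi}\,e^{-\sum_j\gamma_\theta(x_j)}\Big[\prod_jA_j^1-\prod_jA_j^0\Big]\pi_l(\theta)\,d\theta.$$

On the second component $A^\iota=1$. On the first, we claim that every fixed $\theta$-derivative of $A^\iota$ is uniformly bounded, and that
$$|A^1-A^0|\le C(\varepsilon\langle\tau\rangle)^k,\qquad A^\iota=\widehat f_{s^\iota(x)}(\varepsilon\tau\nu(x))+O(\varepsilon+\varepsilon^2|\tau|).\tag{12}$$
After dilation by $1/h$, the boundary has bounded derivatives of all orders in position and in $\theta$. The implicit function theorem therefore gives
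$$V=z\cdot W(x,\theta,bz/h),\qquad W(x,\theta,0)=\nu(x),$$
where $W$ has bounded derivatives and $b/h\le\varepsilon$. In particular $V=\nu\cdot z+O(\varepsilon|z|^2)$, which proves the second estimate.

For the first, it suffices to treat $\varepsilon\langle\tau\rangle\le1$. Expand $e^{-(1+i\tau)\varepsilon V}$ in $z$ through degree $k-1$. The remainder is at most $C(\varepsilon\langle\tau\rangle)^k\langle z\rangle^{2k}$, and the polynomial terms cancel up to the negligible truncation error.

Finally, each $\theta$-derivative produces at most one factor $\varepsilon\langle\tau\rangle$. When this factor is large, remove it by integration by parts in $z$. This is permitted because $\nabla_zV=\nu+o(1)$ on the truncated support and the truncated densities are bounded in the Schwartz space.

### 4.4 Counting large frequencies

Put $\sigma_j=\tau_j\psi(x_j)$ and $S=1/(\varepsilon\Lambda)$. Away from $\sigma_j=0$, the joint density of $(x_j,\sigma_j)$ is at most $C\sigma_j^{-2}$. At a cost of $m^3$, label the three largest values so that $|\sigma_1|\ge|\sigma_2|\ge|\sigma_3|$, with missing values set to zero. Powers of $m$ are absorbed into $C^m$.

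If $|\Xi|>\Lambda$, integration by parts in $\theta$ gives $|I_m|\le C^m\Lambda^{-k}$. If $|\sigma_1|\le S$, the same bound follows from (12). Since $\Lambda^{-k}\le\varepsilon^{d+4}$, only the event
$$E=\{|\Xi|\le\Lambda,\ |\sigma_1|>S\}$$
remains. On it, $|\sum_j\sigma_j|\le\Lambda$ forces $|\sigma_2|\ge|\sigma_1|/(2m)$.

*The modulus threshold.* Fix all variables except $(x_2,\sigma_2)$. The constant coordinate of $\Xi$ confines $\sigma_2$ to an interval of length $2\Lambda$. The linear coordinates then confine $x_2$ to a ball of radius $\Lambda/|\sigma_2|$. Consequently
$$\mathbf P(E,\ |\sigma_1|\in d\sigma)\le C^m\Lambda^d\sigma^{-d-3}\,d\sigma.\tag{13}$$
Thus $\mathbf P(E)\le C^m\Lambda^{2d+2}\varepsilon^{d+2}$. Since $|I_m|\le C^m$, (10) and (11) prove (9) for $\kappa=d+2$.

*The phase threshold.* For odd $u$, write $\widehat u=i\phi$ with $\phi$ real, odd and Lipschitz. By (8) and (12), the bracket in $I_m$ is bounded by $C^m$ times
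$$\varepsilon+\varepsilon^2|\sigma_1|+\Big|\sum_j\chi_*(x_j)\,\phi(\varepsilon\sigma_j\nu(x_j))\Big|.$$
Here $\chi_*$ vanishes on the second component. On $E$, both $|\sigma_1+\sigma_2|$ and $|\sigma_2||x_1-x_2|$ are at most $Cm(\Lambda+|\sigma_3|)$. By oddness of $\phi$ and the Lipschitz bounds on $\phi,\chi_*,\nu$, the first two summands cancel up to $Cm\varepsilon(\Lambda+|\sigma_3|)$. Every other summand is at most $C\varepsilon|\sigma_3|$. Hence
$$|I_m|\le C^m\varepsilon\big(\Lambda+\varepsilon|\sigma_1|+|\sigma_3|\mathbf 1_{|\sigma_3|>\Lambda}\big)\quad\text{on }E.\tag{14}$$
By (13), the first two terms contribute at most $C^m\Lambda^{C_d}\varepsilon^{d+4}$ to $\mathbf E|I_m|^2$.

For the third term we use the quadratic coordinates of $\Xi$. Two of $\sigma_1,\sigma_2,\sigma_3$ have the same sign. Call them $\sigma,\sigma'$, and fix all frequencies and all other positions. Let $y,y'$ be one coordinate of the two free positions, and put $\bar y=(\sigma y+\sigma'y')/(\sigma+\sigma')$. The linear constraint confines $\bar y$ to an interval of length $Cm\Lambda/|\sigma_1|$. Also
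$$\sigma y^2+\sigma'y'^2=(\sigma+\sigma')\bar y^2+\frac{\sigma\sigma'}{\sigma+\sigma'}(y-y')^2,$$
and the last coefficient has modulus at least $|\sigma_3|/2$. Given $\bar y$, the quadratic constraint therefore confines $y-y'$ to a set of measure $C(\Lambda/|\sigma_3|)^{1/2}$. The change to $(\bar y,y-y')$ has Jacobian of modulus one.

Apply this in all $d-1$ coordinates and integrate $\sigma_2$ over its interval. The third term of (14) then contributes at most
$$C^m\Lambda^{C_d}\varepsilon^2\int_S^\infty\sigma^{-d-3}\int_1^\sigma y^{-(d-1)/2}\,dy\,d\sigma.$$
The double integral is $O(S^{-7/2})$ for $d=2$, and $O(S^{-d-2}\log S)$ for $d\ge3$. This gives (9) with $\kappa=\kappa_*$ and completes Theorem 2.1. $\square$

## 5 Wasserstein rates

Above $p_\infty$ we align the observations with the pilot boundary and invert. The resulting error $\Delta/b$ cannot be improved by a power of $b$, because an oscillation of the noise at a finer scale has an undetectable sign.

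### 5.1 Upper bound

Let $p>p_\infty$, and condition on the refined pilots of Lemma 2.3. For a unit vector $\mathbf n$, choose measurably a point $y_{\mathbf n}$ maximizing $\mathbf n\cdot y$ on $K_0$, and let $\omega_{\mathbf n}$ be its direction. Write $w=w'+s\mathbf n$ with $w'\perp\mathbf n$. For $\xi=\rho\mathbf n$ put
$$\psi_\xi(w)=k(w')\,\partial_s\big[\zeta(s/(2R))e^{-i\rho s}\big],$$
where $k$ is a smooth radial probability density supported in the unit ball of $\mathbf n^\perp$. Then
$$\int_{s<0}\psi_\xi(w+z)\,dw=e^{-i\xi\cdot z},\qquad |z|\le2R.$$
Let $\Psi(\xi)$ be the mean of $\psi_\xi((Y-y_{\mathbf n})/b)/(b^dG_0(\omega_{\mathbf n}))$ over the unused observations.

By Lemma 2.3 and the $C^2$ bound on $K_0$, the function
$$D(w)=(g\mathbf 1_K)(y_{\mathbf n}+bw)/G_0(\omega_{\mathbf n})-\mathbf 1_{s<0}$$
has $L^1$ norm $\widetilde O(\mu)$ on $|w|\le7R$. Moreover
$$\mathbb E\Psi(\xi)-\widehat f(\xi)=\int f(z)e^{-i\xi\cdot z}B_\xi(z)\,dz,\qquad B_\xi(z)=\chi(z)\int e^{i\xi\cdot z}\psi_\xi(w+z)D(w)\,dw.$$
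The oscillation in $z$ cancels in the last integrand. Every fixed derivative of $B_\xi$ is thus $\widetilde O(\mu\langle\xi\rangle)$, so $|\widehat B_\xi(\upsilon)|\lesssim\mu\langle\xi\rangle\langle\upsilon\rangle^{-d-1}$. Young's inequality gives
$$\big\|\langle\xi\rangle^{-1}(\mathbb E\Psi-\widehat f)\big\|_2\lesssim\mu\|f\|_2.\tag{15}$$

The normal of $K_0$ is Lipschitz and equals $\mathbf n$ at $y_{\mathbf n}$. Hence any observation contributes to a set of directions of measure $\widetilde O(b^{d-1})$. Cauchy–Schwarz and $q\le L$ give, for every function $a$ on the sphere,
$$\operatorname{Var}\int a(\mathbf n)\Psi(\rho\mathbf n)\,d\mathbf n\lesssim\frac{\langle\rho\rangle^2}{Nb}\int|a|^2.\tag{16}$$

Let $\widetilde f$ be $\chi$ times the inverse Fourier transform of $\Psi\mathbf 1_{|\xi|\le m}$. Apply (16) with $a=\rho^{d-1}\widehat\chi(\upsilon-\rho\mathbf n)$, and use Minkowski's inequality in $\rho$. For every $j$, the Fourier transform of $\widetilde f$ at $\upsilon$ has standard deviation
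$$\lesssim(Nb)^{-1/2}\int_0^m\langle\rho\rangle^{(d+1)/2}\langle|\upsilon|-\rho\rangle^{-j}\,d\rho.$$
Multiplication by $\chi$ is bounded on $H^{-1}$ and fixes the truncated $f$. Together with (15), this gives
$$\mathbb E\|\widetilde f-f\|_{H^{-1}}\lesssim\mu+m^{-1}+\big(m^{2d-1}/(Nb)\big)^{1/2}.$$

Take $m=(Nb)^{1/(2d+1)}$. Choose a probability density on $|z|\le R$ within $b$ of the least $H^{-1}$ distance to $\widetilde f$. A 1-Lipschitz test vanishing at zero has $H^1$ norm $\widetilde O(1)$ after multiplication by $\chi$. Kantorovich duality and $N^{-1/(d+2)}\le m^{-1}$ now yield
$$\mathcal R_b(p)\lesssim\Delta/b+(Nb)^{-1/(2d+1)}+b.\tag{17}$$

### 5.2 The cost of the unknown boundary

**Proposition 5.1.** *Suppose $p>p_\infty$ and $\Delta\ge b^{2-c}$ for some $c>0$. For every $\eta>0$, the risk is eventually at least $c'b^\eta\Delta/b$, even for uniform laws on smooth positively curved convex bodies.*

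*Proof.* Put $J=b^{-\eta}$ and $\rho=Jb/\Delta$. In this proof $h=\Delta^{1/\beta}$, so that $Rb=o(h)$ and $Nh^{d-1}b=(b/\Delta)^2$. Let $\phi$ be the standard Gaussian density, and consider
$$f^\varphi(z)=\phi(z)\big(1+\tfrac12\cos(\rho z_d+\varphi)\big).$$
After a negligible normalization, $f^0$ and $f^\pi$ belong to $\mathcal F$. The test $\rho^{-1}\cos(\rho z_d)$ separates them by $c'/\rho$ in $W_1$.

Perturb the upper and lower graphs of the unit ball by independent functions
$$\Delta\sum_{i\in\mathbb Z^{d-1},\,|hi|\le1/2}\theta_i\,\psi(x'/h-i).$$
Here $\psi$ is smooth and supported in $[-1,1]^{d-1}$, and its integer translates sum to one. The $\theta_i$ are independent with a fixed smooth density supported in a small interval about zero. All resulting bodies have the required properties.

Truncate $\phi$ by $\chi$. The Poisson intensity is $CN(q+\operatorname{Re}e^{i\varphi}w)$, where
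$$q=\mathbf 1_K*\phi_b+N^{-2}\mathbf 1_{|y|\le2},\qquad w=e^{i\rho y_d/b}W,\qquad W(y)=\tfrac12\int_K\phi_b(y-x)e^{-i\rho x_d/b}\,dx.$$
The added background changes the experiment by $O(1/N)$ in total variation and dominates all truncation errors.

We use an inner collar, as in [1, Section 2.4]. If $x\in\partial K$ and $|y-x|\le2Rb$, the untruncated Gaussian kernel changes by a bounded factor along an inward segment of length $b/R$ from $x$. With $dS$ denoting surface measure, it follows that
$$b^j|\nabla^j\phi_b|*\mathbf 1_K+b^{j+1}|\nabla^j\phi_b|*dS\lesssim q,\qquad b^j|\partial_d^jW|\lesssim q/\rho.\tag{18}$$
The second bound follows from the first by one integration by parts in $x_d$.

For $|hi|\le1/4$, define two *cells* as the upper and lower parts of the shell $\big||y|-1\big|\le3Rb$ above the cube of side $h$ centered at $hi$. Outside their union $w$ is negligible. In the interior this follows by repeated integration by parts in $x_d$. Near the remaining boundary the normal stays away from the vertical, so one integrates along a tangent vector field with last component one. After dilation by $1/b$ this field has bounded derivatives, because $h\ge b$. We may therefore set $w=0$ outside the cells.

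*Separation into small clusters.* Given $K$, let $P^\varphi_C$ be the law in a cell $C$, and let $P_C$ be that law with $w$ removed. The expected count is $\widetilde O((b/\Delta)^2)$. By (18), the log likelihood ratio under $P_C$ has mean and variance $\widetilde O(J^{-2})$ and jumps $\widetilde O(J^{-1})$. Put $\lambda=J^{-1/2}$. By Bernstein's inequality, the likelihood ratio is below $1-\lambda$ with negligible probability. Consequently
$$P_C^\varphi=(1-\lambda)P_C+\lambda Q_C^\varphi,\qquad Q_C^\varphi=P_C+\lambda^{-1}(P_C^\varphi-P_C),$$
where the signed measure $Q_C^\varphi$ has variation norm one plus a negligible term. Any product of these measures has norm at most two.

Expand the product over cells. Each cell is *active*, and carries $Q_C^\varphi$, independently with probability $\lambda$. Join active cells on the same side of the ball when their indices differ by at most four in each coordinate. The probability of a cluster with more than $k$ cells is $O(h^{1-d}\lambda^k)$, which tends to zero for a large fixed $k$. For every other active set, change $\varphi$ from $0$ to $\pi$ one cluster at a time. It suffices to show that each change is negligible.

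*One cluster.* Let $I$ contain the indices on its side within two of the cluster in each coordinate, and fix all coefficients outside $I$. The other active cells do not depend on $\theta_I$ and contribute a factor of norm at most two. The remaining factor $\mathcal L(\theta_I,\varphi)$ is a linear combination of Poisson laws, with absolute coefficients summing to at most $(2/\lambda)^k$. In each of these laws, $w$ is present only on some cells of the cluster.

Put $D=\sum_{i\in I}\partial_{\theta_i}$ and $\mathcal D=D+J\partial_\varphi$. Within distance $2Rb$ of the cluster, the flow of $D$ translates the boundary vertically at speed $\Delta$. Since $\rho\Delta/b=J$, we have on the cluster
$$\mathcal D^j(e^{i\varphi}w)=e^{i\varphi}e^{i\rho y_d/b}(-\Delta\partial_d)^jW.$$
Also $|D^jq|\lesssim(\Delta/b)^jq$, by the surface bound in (18). Thus, for $j\ge1$, each intensity $\Theta$ satisfies $|\mathcal D^j\Theta|\lesssim(\Delta/b)\Theta$ on a set of $\Theta$-mass $\widetilde O((b/\Delta)^2)$, and $\mathcal D^j\Theta=0$ elsewhere. Hence $\int(\mathcal D^j\Theta)^2/\Theta\lesssim1$.

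Along the flow of $\mathcal D$, the likelihood ratios satisfy
$$\mathbb E_0L_sL_{s'}=\exp\int(\Theta_s-\Theta_0)(\Theta_{s'}-\Theta_0)/\Theta_0.$$
Differentiating $j$ times in each variable at zero bounds their $j$th derivatives in $L^2$, and hence in $L^1$. Therefore $\|\mathcal D^j\mathcal L\|\lesssim\lambda^{-k}$ in variation norm.

Let $M(\varphi)$ be the prior average of $\mathcal L$. Expand $(J\partial_\varphi)^j=(\mathcal D-D)^j$ and move the powers of $D$ onto the smooth prior. This gives $\|M^{(j)}\|\lesssim\lambda^{-k}J^{-j}$ for every $j$. Since $M$ is periodic, each derivative has mean zero, and so
$$\|M(\pi)-M(0)\|\le C_j\sup_\varphi\|M^{(j)}(\varphi)\|.$$
This is negligible, as required. $\square$

### 5.3 The cost of the unknown density

**Proposition 5.2.** *For all $p,\eta>0$, $\mathcal R_b(p)\ge cb^{1+3\eta}$ for small $b$.*

*Proof.* Let $U$ be the uniform density on the unit ball, $\phi$ the standard Gaussian density, and $\psi$ a smooth even probability density supported in the ball. Put $J=b^{-\eta}$ and $\lambda=cb/J$. For $0\le j\le k$, let $v_j$ be the density obtained by dilating $U*\psi_{b/J}$ by the factor $1-jb/J$. For $j\ge1$ it is supported in the ball and has Lipschitz constant $O(J/b)$. Thus, for small $c$ depending on $k$,
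$$(1-\lambda)U+\lambda\sum_{j=1}^k(-1)^{j+1}\binom kjv_j$$
is an admissible latent density. Pair it with the noise $\phi$. Compare this with the latent density $U$ and the noise $(1-\lambda)\phi+\lambda\,\phi*\psi_{1/J}$.

The observation densities differ by $\lambda\sum_{j=0}^k(-1)^j\binom kjv_j*\phi_b$. This is an average of $k$th differences of $\phi_b$ with step $O(b/J)$, so its $L^1$ norm is $O(J^{-k})$. For large $k$ this is $o(1/N)$. The test $\cos z_1$ separates the two noise laws by $c\lambda J^{-2}$, and the two-point bound applies. $\square$

*Proof of Theorem 2.2.* For $p>p_\infty$ we have $\Delta/b\asymp b^{\beta(p-p_\infty)/(2\beta+d-1)}$, so (17) is the upper bound.

By [1, Theorem 5.2] with $s=0$ and fixed mean, the minimax $W_1$ risk at a known uniform ball is at least $c\min\{1,(Nb)^{-1/(2d+1)}\}$ on a class of centered, uniformly bounded noise densities on the unit ball. This class is contained in $\mathcal F$, which gives the second term of $a(p)$. Proposition 5.2 gives the third. Proposition 5.1 gives the first whenever it is smaller than one, and otherwise the first term is redundant.

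For $p\le p_\infty$ the risk is bounded. Monotonicity in $N$ gives the lower bound $b^{o(1)}$, by applying Proposition 5.1 at exponents decreasing to $p_\infty$. Finally, the third term of $a(p)$ is redundant for $p\le2d+2$. All other lower bounds use uniform laws on smooth positively curved convex bodies, which proves the assertion following the theorem. $\square$

## References

[1] S. Schubr, *Recovering small additive noise from boundaries, vertices and corners*, preprint, November 2026.

[2] P. Hall and L. Simar, Estimating a changepoint, boundary, or frontier in the presence of observation error, *J. Amer. Statist. Assoc.* 97 (2002).

[3] A. Kneip, L. Simar and I. Van Keilegom, Frontier estimation in the presence of measurement error with unknown variance, *J. Econometrics* 184 (2015).

[4] J.-P. Florens, L. Simar and I. Van Keilegom, Estimation of the boundary of a variable observed with symmetric error, *J. Amer. Statist. Assoc.* 115 (2020).

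[5] É. Gassiat, S. Le Corff and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Statist.* 50 (2022).

[6] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy, *Support and distribution inference from noisy data*. arXiv:2304.09452.

[7] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer (1993).

[8] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* 2 (2008).

[9] P. M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*. arXiv:2607.13170.

[10] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang, *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach*. arXiv:2609.08783.

[11] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, *The sample complexity of multi-reference alignment*. arXiv:1707.00943.

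[12] E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon and A. Singer, *Multireference alignment is easier with an aperiodic translation distribution*. arXiv:1710.02793.

[13] T. S. Cho, S. Paris, B. K. P. Horn and W. T. Freeman, Blur kernel estimation using the Radon transform, *Proc. CVPR* (2011).

[14] E. Abbe and E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, *Ann. Appl. Probab.* 30 (2020).

[15] Y. Polyanskiy and Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, *Math. Stat. Learn.* 2 (2020).
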